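# Limits of projection method based preconditioners for the no-slip Stokes problem on a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the steady no-slip Stokes problem on an $n\times n$ staggered grid, Cai proved that the projection method based preconditioner leaves at most $4(n-1)$ eigenvalues different from 1. We determine how far more Poisson solves and other artificial boundary conditions can lower this count. We consider all Schur complement preconditioners assembled from a bounded number of five-point solves, Toeplitz-like one-dimensional operators and corrections of bounded rank. With at most $d$ successive Poisson solves, the error has rank at least $4(n-1)/(d+3)-O(1)$. For large $d$ this is sharp to leading order, and it is sharp within a factor of two for positive definite preconditioners. A lower bound proportional to $n$ persists for Helmholtz solves and for the unsteady problem with any time step. Hence no preconditioner of this kind is exact on fine grids. For the steady problem we also count only the eigenvalues outside a small fixed neighborhood of 1. Among symmetric preconditioners with uniformly bounded preconditioned spectrum, the optimal count is then of order $\log n$.

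**Key words.** projection method, preconditioning, Stokes equations, displacement rank, lower bounds

## 1. Introduction

We study the Stokes equations
$$
\rho\,\partial_t\mathbf u-\mu\Delta\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0\qquad\text{in }(0,1)^2,
$$
with $\mathbf u=0$ on the boundary and constant $\rho\ge0$, $\mu>0$. The backward Euler scheme and the staggered (MAC) grid with $n\times n$ cells lead to a saddle point matrix $M$ with pressure Schur complement $S$.

Projection methods [5, 16] replace this system by scalar elliptic problems with artificial boundary conditions. Griffith [9] used one projection step as a preconditioner. Cai [4] showed that the non-unit eigenvalues of the preconditioned system are those of $QS$, where $Q$ is the Cahouet–Chabard approximation [3] of $S^{-1}$. This approximation is exact for periodic boundary conditions. For the steady no-slip problem, Cai proved that at most $4(n-1)$ eigenvalues differ from 1. Pimanov, Muravleva, Oseledets and Iliev [14] later gave an explicit formula for the low rank error.

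Two improvements are classical. One can treat a pair of opposite walls exactly by Fourier analysis, as Bjørstad did for the biharmonic equation [2], and this halves the count. One can also remove the error entirely by inverting a dense influence matrix that couples all boundary nodes [8, 12]. Such global conditions are commonly regarded as unavoidable in an exact decoupling [15]. We know of no lower bound that applies to arbitrary combinations of Poisson solves.

In this paper we prove such bounds for the *splitting preconditioners* of Section 2.2. The class contains the Cahouet–Chabard and BFBt [7] approximations used in [4], and any fixed number of stationary inner iterations with them. It allows artificial boundary conditions that are translation invariant along each wall, even nonlocal ones. The *size* of a splitting bounds the number of its operations, and its *depth* bounds the number of successive solves. We measure the error by the *defect* $\operatorname{rank}(I-QS)$. For symmetric $Q$ this is the number of non-unit eigenvalues. For splittings of bounded size, the results are as follows.

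1. For the steady problem and Poisson solves of depth $d$, the defect is at least $4(n-1)/(d+3)-O(1)$ (Theorem 3.3).
2. For each fixed $d\ge4$, a defect of at most $4(n-1)/(d-2)+O(\sqrt n)$ is attained, by a matrix $Q$ that need not be symmetric or invertible. For $d\ge6$, a symmetric positive definite $Q$ attains $8(n-1)/(d-3)+O(\sqrt n)$ (Theorem 3.5).
3. For the steady problem, a symmetric $Q$ for which $QS$ has bounded spectrum leaves at least $c\log n-O(1)$ eigenvalues at a fixed distance from 1. Depth two suffices to leave only $O(\log n)$ (Theorems 3.7 and 3.8).
4. For any time step and any nonnegative Helmholtz shifts, the defect is at least $cn-O(1)$, where the constants depend only on the size (Theorem 3.9).

The proofs use displacement rank [11]. On the walls, every splitting is annihilated, up to bounded rank, by a polynomial in a commutator operator. The inverse of the influence matrix is far from having this property.

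Section 2 defines the preconditioners and reduces the problem to the walls. Section 3 contains the analysis, first for the steady and then for the unsteady problem. Section 4 gives concluding remarks.

## 2. Discretizations and preconditioners

Matrices come in families, indexed by $n\ge3$ and possibly by further parameters. *Bounded* means bounded over the family. We write $Y\equiv Y'$ if $Y-Y'$ has bounded rank. Scalars, vectors and polynomials may vary freely within a family, but degrees and numbers of terms are bounded. We split families into finitely many subfamilies when convenient.

### 2.1. Matrix representations

We scale the equations so that the mesh size and the viscosity equal 1. The remaining parameter is $\sigma=\rho/(\mu n^2\Delta t)\ge0$, and $\sigma=0$ is the steady case.

Let $B\in\mathbb R^{n\times(n-1)}$ have the nonzero entries $B_{ii}=-1$ and $B_{i+1,i}=1$. We write $T$ for both the Neumann matrix $BB^T$ on $\mathbb R^n$ and the Dirichlet matrix $B^TB$ on $\mathbb R^{n-1}$. Thus $TB=BT$. A *grid space* is $\mathbb R^a\otimes\mathbb R^b$ with $a,b\in\{n-1,n\}$, where the first factor refers to $x$. On each grid space put
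$$
T_x=T\otimes I,\qquad T_y=I\otimes T,\qquad J_\tau=(\tau I+T_x+T_y)^+\quad(\tau\ge0),
$$
where $+$ denotes the pseudoinverse. The gradient and the curl are
$$
G=\begin{bmatrix}B^T\otimes I\\ I\otimes B^T\end{bmatrix},\qquad
R=\begin{bmatrix}I\otimes B\\ -B\otimes I\end{bmatrix}.
$$
We have $G^TR=0$, and both $G^TG$ and $R^TR$ equal $T_x+T_y$. By a dimension count, the ranges of $G$ and $R$ span the velocity space.

Let $\mathcal W=(\mathbb R^{n-1})^4$ be the space of wall data, of dimension $\nu=4(n-1)$. Define
$$
Uw=(-w_1\otimes e_1+w_2\otimes e_n,\ \ e_1\otimes w_3-e_n\otimes w_4).
$$
The matrices of [4, Section 2.4] are then
$$
M=\begin{bmatrix}A&G\\G^T&0\end{bmatrix},\qquad A=A_0+2UU^T,\qquad A_0=\sigma I+GG^T+RR^T .
$$
We regard $S=G^TA^{-1}G$ and $\mathbb S=G^TA_0^{-1}G$ as operators on the space $\mathbf P$ of pressures with mean zero. The Cahouet–Chabard approximation is $\mathbb S^{-1}=I+\sigma J_0$.

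In Section 3.2 we use the inf-sup stability of the MAC scheme [4, 10]: there is $\beta>0$, independent of $n$, such that
$$
\beta^2I\le S\le I\qquad\text{if }\sigma=0. \tag{2.1}
$$

### 2.2. Splitting preconditioners

Fix an integer $k$. The *elementary operators* between grid spaces are:

- *sweeps* $F\otimes I$ and $I\otimes F$, where $\operatorname{rank}(TF-FT)\le k$;
- *solves* $J_\tau$, with any shift $\tau\ge0$;
- arbitrary matrices of rank at most $k$.

A *splitting of size $k$ and depth $d$* is a sum of at most $k$ products of at most $k$ elementary operators, with at most $d$ solves in each product. It is a *Poisson splitting* if all shifts are zero. A *splitting preconditioner* is a splitting $Q$ on the pressure grid that maps $\mathbf P$ into itself. We restrict it to $\mathbf P$ and put
$$
\operatorname{def}(Q)=\operatorname{rank}(I-QS).
$$
Any linear algorithm with a bounded number of elementary steps expands into a splitting of bounded size.

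For $k\ge4$, the matrix $F$ in a sweep may be any Toeplitz or Hankel matrix, since $TF-FT$ then vanishes outside the first and last rows and columns. It may also be any function of $T$ or any matrix of rank one. Hence constant coefficient stencils of bounded width have depth zero. They may be modified near the walls, in a way that is constant along each wall and arbitrary near the corners. The matrices $\mathbb S^{-1}$ and $J_0G^TAGJ_0$, which occur in the preconditioners $P_1,\dots,P_4$ of [4], have depth at most two.

Maps between grid lines can be realized by solves. We *read* a grid function horizontally by $I\otimes b^T$ and *write* it horizontally by $I\otimes a$, where $a,b$ are arbitrary vectors. Vertical reading and writing are defined likewise. Put $\operatorname{ad}_\pm Y=TY\pm YT$.

**Lemma 2.1.** *Consider the operator that reads a grid function, applies $Y$, and writes the result.*

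*(i) If the two directions are perpendicular and $(\tau+\operatorname{ad}_+)^lY\equiv0$, it is a splitting of bounded size and depth $l$, with the single shift $\tau$.*

*(ii) If they are parallel, $Y$ acts on $\mathbb R^{n-1}$ and $\operatorname{ad}_-^lY\equiv0$, it is a Poisson splitting of bounded size and depth $l+1$.*

*Proof.* If $(\tau+\operatorname{ad}_+)^lY=\sum_sa_sb_s^T$, then
$$
Y\equiv\sum_s(b_s^T\otimes I)\,J_\tau^l\,(I\otimes a_s). \tag{2.2}
$$
Indeed, in eigenbases of $T$, each term has the entries $a_{s,j}b_{s,i}/(\tau+t_i+t_j)^l$, where the $t_i$ are the eigenvalues. At most one denominator vanishes. The outer factors in (2.2) combine with the reading and writing into sweeps, which proves (i).

For (ii), let $Y_0$ solve $TY_0+Y_0T=e_1e_1^T$ on $\mathbb R^{n-1}$. In the sine basis it is a scaled Cauchy matrix, so it is invertible. Moreover, $\operatorname{ad}_+Y_0^{-1}\equiv0$ and $\operatorname{ad}_+^l(Y_0Y)\equiv(-1)^lY_0\operatorname{ad}_-^lY\equiv0$. Apply (i) to both factors of $Y=Y_0^{-1}(Y_0Y)$. ∎

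The next proposition shows that other boundary conditions do not lead out of the class. It covers $A^{-1}$, as well as Dirichlet, Neumann, Robin, oblique and higher order closures.

**Proposition 2.2.** *Let $\mathcal L=\tau I+T_x+T_y+E$ be invertible on a grid space, with $\tau\ge0$. Suppose that $E$ is a bounded sum of rank one matrices and of matrices $F\otimes ab^T$ or $ab^T\otimes F$ with $TF\equiv FT$. Then $\mathcal L^{-1}$ is a splitting of bounded size and depth 3, with the single shift $\tau$.*

*Proof.* Write $\mathcal L=J^{-1}+V_1V_2^T$ with an invertible $J\equiv J_\tau$. Corresponding block columns of $V_1$ and $V_2$ are of three types: $F\otimes a$ and $I\otimes b$; $a\otimes F$ and $b\otimes I$; or single vectors. Let $\Lambda'$ be block diagonal, with blocks $T$, $-\tau I-T$ and $0$ for these types.

The capacitance matrix $Y=I+V_2^TJV_1$ is invertible. Up to bounded rank, each block of $V_2^TJV_1$ between parallel lines is a function of $T$ times $F$. Each block between perpendicular lines is a term of (2.2), with $l=1$, times $F$. Hence $\Lambda'Y\equiv Y\Lambda'$, and the same holds for $Y^{-1}$.

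The parallel blocks of $Y^{-1}$ therefore give sweeps, and Lemma 2.1(i) with $l=1$ applies to the perpendicular ones. Now use $\mathcal L^{-1}=J-JV_1Y^{-1}V_2^TJ$. ∎

**Remark 1.** Suppose that the blocks of a preconditioner $P^{-1}$ for the full system are splittings, and let $-Q$ be its pressure block. The pressure block of $M^{-1}$ is $-S^{-1}$, so $\operatorname{rank}(I-P^{-1}M)\ge\operatorname{def}(Q)$. Lower bounds for the defect thus apply to the full system.

### 2.3. Reduction to the walls

Put
$$
H=\tfrac12I+U^TA_0^{-1}U,\qquad K=\tfrac12I+U^TRJ_0J_\sigma R^TU,\qquad \Phi=J_\sigma G^TU .
$$
We have $A_0^{-1}G=GJ_\sigma$ and $A_0^{-1}=GJ_0J_\sigma G^T+RJ_0J_\sigma R^T$. Woodbury's formula gives
$$
S=\mathbb S-\Phi H^{-1}\Phi^T,\qquad K=H-\Phi^T\mathbb S^{-1}\Phi. \tag{2.3}
$$
With $\Gamma=\mathbb S^{-1}\Phi=J_0G^TU$ and $\Psi=\Phi H^{-1}$, two more applications give
$$
S^{-1}=\mathbb S^{-1}+\Gamma K^{-1}\Gamma^T,\qquad K^{-1}=H^{-1}+\Psi^TS^{-1}\Psi. \tag{2.4}
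$$
For $\sigma=0$, the first identity is that of [14, Theorem 4.2]. To a preconditioner $Q$ we associate the matrix $X_Q=H^{-1}+\Psi^TQ\Psi$ on $\mathcal W$. Then
$$
K^{-1}-X_Q=\Psi^T(S^{-1}-Q)\Psi. \tag{2.5}
$$

As in [2], the influence matrix $K$ splits into four symmetry classes. Let $\mathbf s_j$ be the normalized sine eigenvectors of $T$ on $\mathbb R^{n-1}$, and put
$$
t_j=4\sin^2\frac{j\pi}{2n},\qquad g_j=\frac2{\sqrt n}\sin\frac{j\pi}n,\qquad 1\le j<n .
$$
Then $T\mathbf s_j=t_j\mathbf s_j$. Also, $(e_1\pm e_{n-1})/\sqrt2=\sum g_j\mathbf s_j$, summed over odd $j$ for the plus sign and even $j$ for the minus sign. Finally,
$$
R^TUw=w_1\otimes e_1+w_2\otimes e_{n-1}+e_1\otimes w_3+e_{n-1}\otimes w_4 .
$$
In $\mathcal W$ we use the orthonormal basis of *horizontal* vectors $(\mathbf s_i,\pm\mathbf s_i,0,0)/\sqrt2$ and *vertical* vectors $(0,0,\mathbf s_j,\pm\mathbf s_j)/\sqrt2$. In this basis $K$ is the direct sum of four matrices
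$$
\begin{bmatrix}\operatorname{diag}(d_i)&N\\N^T&\operatorname{diag}(d'_j)\end{bmatrix},\qquad N_{ij}=g_ig_j\gamma_{ij},\qquad \gamma_{ij}=\frac1{(t_i+t_j)(\sigma+t_i+t_j)}. \tag{2.6}
$$
In each of them, $i$ has a fixed parity and $j$ has a fixed parity, and
$$
d_i=\tfrac12+\sum_jg_j^2\gamma_{ij},\qquad d_j'=\tfrac12+\sum_ig_i^2\gamma_{ij}.
$$
Let $K_0$ be the diagonal part of $K$ in this basis.

We also need the matrices $N_\tau=\big(g_ig_j/(\tau+t_i+t_j)\big)$. They are scaled Cauchy matrices, so they have full rank. Their two dimensions differ by at most one.

On $\mathcal W$ define
$$
\Lambda=\operatorname{diag}\big(T,\ T,\ -T-\tfrac\sigma2I,\ -T-\tfrac\sigma2I\big),\qquad \operatorname{ad}Y=\Lambda Y-Y\Lambda .
$$
The matrices $H$ and $K_0$ do not couple horizontal with vertical walls, and their blocks are functions of $T$. So they commute with $\Lambda$.

Let $\mathcal O_m$ consist of the families with $\operatorname{ad}^{m+1}Y\equiv0$. These spaces are closed under transposition, and Leibniz's rule gives $\mathcal O_a\mathcal O_b\subset\mathcal O_{a+b}$. Inverses of invertible members of $\mathcal O_0$ belong to $\mathcal O_0$.

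**Lemma 2.3.** *If $\dim(V+\Lambda V)-\dim V$ is bounded, the orthogonal projector $\Pi$ onto $V$ belongs to $\mathcal O_0$. If $Y\in\mathcal O_0$, then $Y^+\in\mathcal O_0$.*

*Proof.* We have $\operatorname{ad}\Pi=F-F^T$ with $F=(I-\Pi)\Lambda\Pi\equiv0$. For $Y\in\mathcal O_0$, the subspace $V=\ker Y$ satisfies the hypothesis, and $Y^+=(Y^TY+\Pi)^{-1}Y^T$. ∎

## 3. Analysis

All our lower bounds rest on the following property of splittings.

**Lemma 3.1.** *Consider the family of all splitting preconditioners of size $k$ and depth $d\le k$, for all $n$ and all $\sigma\ge0$. There are monic polynomials $q$ of bounded degree, with real roots and $q(0)=0$, such that $q(\operatorname{ad})X_Q\equiv0$. For $\sigma=0$ and Poisson splittings, one can take $q(z)=z^{d+2}$.*

*Proof.* For a map $W$ from $\mathcal W$ to a grid space, put
$$
\mathbf aW=T_xW-W\Lambda,\qquad \mathbf bW=T_yW+W\Lambda .
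$$
These operations commute, and $\mathbf a+\mathbf b$ is left multiplication by $T_x+T_y$. For a map $Y$ from $\mathcal W$ to $\mathbb R^{n-1}$ or $\mathbb R^n$, put $\mathbf aY=TY-Y\Lambda$ and $\mathbf bY=TY+Y\Lambda$.

Let $\Sigma\subset\mathbb R$ be a set of bounded cardinality, and let $\omega(z)=\prod_{\lambda\in\Sigma}(z-\lambda)$. We define three sequences of spaces.

- $\mathcal H_m$ consists of the bounded sums of maps of bounded rank and maps $w\mapsto Yw\otimes c$ with $\omega(\mathbf a)^mY\equiv0$.
- $\mathcal V_m$ is defined in the same way with the maps $w\mapsto c\otimes Yw$, where $\omega(\mathbf b)^mY\equiv0$.
- $\mathcal F_0=\mathcal H_0=\mathcal V_0$ consists of the maps of bounded rank. For $m\ge1$, $W\in\mathcal F_m$ means
$$
\omega(\mathbf a)W\in\mathcal F_{m-1}+\mathcal V_m,\qquad \omega(\mathbf b)W\in\mathcal F_{m-1}+\mathcal H_m .
$$

By induction on $m$, these linear spaces are invariant under $T_x$, $T_y$ and right multiplication by $\Lambda$. They increase with $m$ and with $\Sigma$. Also $\mathcal H_m+\mathcal V_m\subset\mathcal F_m$, because $\omega(\mathbf a)\mathcal H_m\subset\mathcal H_{m-1}$ and $\omega(\mathbf b)\mathcal V_m\subset\mathcal V_{m-1}$. Steps 1–3 are also inductions on $m$, and the case $m=0$ is immediate.

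*Step 1: reading.* If $W\in\mathcal F_m$, then for all vectors $c$
$$
\omega(\mathbf a)^m(I\otimes c^T)W\equiv0,\qquad \omega(\mathbf b)^m(c^T\otimes I)W\equiv0. \tag{3.1}
$$
Indeed, $I\otimes c^T$ commutes with $\mathbf a$ and sends $\mathcal V_m$ to maps of bounded rank. The second relation is symmetric.

*Step 2: sweeps preserve $\mathcal F_m$.* By symmetry, consider $F_x=F\otimes I$. It preserves $\mathcal H_m$ and $\mathcal V_m$ and commutes with $\mathbf b$. Since $T^iF\equiv FT^i$ for bounded $i$, the difference $\omega(\mathbf a)F_xW-F_x\omega(\mathbf a)W$ is a bounded sum of terms $(ab^T\otimes I)W\Lambda^j$. For $W\in\mathcal F_m$, these lie in $\mathcal V_m$ by (3.1). Hence $F_xW\in\mathcal F_m$.

*Step 3: solves.* If $\Sigma=-\tau-\Sigma$, then
$$
J_\tau(\mathcal H_m+\mathcal V_m)\subset\mathcal F_m,\qquad J_\tau\mathcal F_m\subset\mathcal F_{m+1}.
$$
To see this, note that $J_\tau$ commutes with $\mathbf a$ and $\mathbf b$, and that $(\tau+\mathbf a+\mathbf b)J_\tau W\equiv W$. The symmetry of $\Sigma$ gives a polynomial $\chi$ such that
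$$
\omega(\mathbf b)=\pm\omega(\mathbf a)+(\tau+\mathbf a+\mathbf b)\chi(\mathbf a,\mathbf b).
$$
For $W\in\mathcal H_m$ we obtain $\omega(\mathbf a)J_\tau W\in J_\tau\mathcal H_{m-1}\subset\mathcal F_{m-1}$, and then
$$
\omega(\mathbf b)J_\tau W\equiv\pm\omega(\mathbf a)J_\tau W+\chi(\mathbf a,\mathbf b)W\in\mathcal F_{m-1}+\mathcal H_m .
$$
Together with the symmetric statement for $\mathcal V_m$, this is the first inclusion. For $W\in\mathcal F_m$ we then have $\omega(\mathbf a)J_\tau W\in J_\tau\mathcal F_{m-1}+J_\tau\mathcal V_m\subset\mathcal F_m$, and likewise for $\mathbf b$. This is the second inclusion.

*Step 4: conclusion.* Start with $\Sigma=\{0,-\sigma/2\}$. Since
$$
G^TUw=-Bw_1\otimes e_1+Bw_2\otimes e_n+e_1\otimes Bw_3-e_n\otimes Bw_4,
$$
we have $G^TUH^{-1}\in\mathcal H_1+\mathcal V_1$. Before each solve $J_\tau$, enlarge $\Sigma$ to $\Sigma\cup(-\tau-\Sigma)$. Then $\Psi\in\mathcal F_1$, and $J_\sigma Q_1\Psi\in\mathcal F_{d+2}$ for each product $Q_1$ in $Q$. Take the union of the resulting sets, and symmetrize it under $z\mapsto-\sigma/2-z$.

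Now $\Psi^TQ\Psi=H^{-1}U^TG\,J_\sigma Q\Psi$. Each block row of $U^TG$ is a reading followed by $\pm B^T$. The operation $\operatorname{ad}$ acts as $\mathbf a$ on the horizontal block rows and as $-\sigma/2-\mathbf b$ on the vertical ones. So (3.1) proves the claim with $q=\omega^{d+2}$. If $\sigma$ and all shifts vanish, $\Sigma$ remains $\{0\}$. ∎

### 3.1. Multiplicities for the stationary Stokes problem

Let $\sigma=0$. By (2.6), $K'=\operatorname{ad}K$ is the direct sum of four matrices
$$
\begin{bmatrix}0&N_0\\-N_0^T&0\end{bmatrix}.
$$
Hence $K'$ has bounded nullity and $K'\in\mathcal O_0$. For every polynomial $f$ of bounded degree, Leibniz's rule gives
$$
f(\operatorname{ad})(KY)\equiv Kf(\operatorname{ad})Y+K'f'(\operatorname{ad})Y. \tag{3.2}
$$

**Lemma 3.2.** *Suppose that $KY\in\mathcal O_0$ and $q(\operatorname{ad})Y\equiv0$, where $q\ne0$ has bounded degree. Then $Y\equiv0$.*

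*Proof.* It suffices to show that $q'(\operatorname{ad})Y\equiv0$, since we can repeat this until the polynomial is a nonzero constant. If $f(0)=0$ and $q$ divides $f$, then (3.2) gives $K'f'(\operatorname{ad})Y\equiv0$. Therefore $f'(\operatorname{ad})Y\equiv0$.

If $q(0)=0$, take $f=q$. Otherwise take $f=zq$. Then both $q$ and $zq'$ annihilate $Y$ up to bounded rank. The ideal that they generate contains $q'$, because $q$ and $z$ are coprime. ∎

**Theorem 3.3.** *Let $\sigma=0$. For each $k$ there is a constant $C$ such that every Poisson splitting preconditioner of size $k$ and depth $d$ satisfies*
$$
\operatorname{def}(Q)\ge\frac{4(n-1)}{d+3}-C .
$$

*Proof.* We may assume $d\le k$. Put $r=\operatorname{def}(Q)$ and $Z=I-KX_Q$. By (2.5), $\operatorname{rank}Z\le r$. By Lemma 3.1 and (3.2), $f(\operatorname{ad})Z\equiv0$ for the monic polynomial $f=z^m$ of degree $m=d+3$. Let
$$
V=\{v\in\mathcal W:\ Z\Lambda^iv=0\text{ for }0\le i<m\},\qquad\text{so that}\quad\dim V\ge\nu-mr .
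$$
Expanding the commutators shows that $(f(\operatorname{ad})Z)v=\pm Z\Lambda^mv$ for $v\in V$. Hence $\Lambda$ maps a subspace of bounded codimension in $V$ into $V$. By Lemma 2.3, the orthogonal projector $\Pi$ onto $V$ belongs to $\mathcal O_0$.

Put $Y=X_Q\Pi$. Since $Z\Pi=0$, we have $KY=\Pi\in\mathcal O_0$. With $q$ from Lemma 3.1, we also have $q(\operatorname{ad})Y\equiv(q(\operatorname{ad})X_Q)\Pi\equiv0$. Lemma 3.2 gives $Y\equiv0$, so $\Pi\equiv0$. Thus $\nu-mr$ is bounded above. ∎

We next show that the dependence on $d$ is correct. Choose an invertible $E\equiv K'$ and put $\partial=E^{-1}K$. Then
$$
\operatorname{ad}\partial\equiv I,\qquad \operatorname{ad}\partial^{\,j}\equiv j\,\partial^{\,j-1}.
$$
A commutator equal to the identity up to low rank is the relation satisfied by Calogero–Moser matrices [18]. It lets us treat $\partial$ like a derivative.

**Lemma 3.4.** *Fix $m\ge1$. If $\operatorname{ad}^mF\equiv m!\,I$, then $\dim\ker F=O(\sqrt n)$.*

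*Proof.* For $Y\in\mathcal O_j$ with $j\ge1$, we have $Y-\frac1{j!}(\operatorname{ad}^jY)\partial^{\,j}\in\mathcal O_{j-1}$. Hence $F=\partial^m+\sum_{j<m}F_j\partial^{\,j}$ with $F_j\in\mathcal O_0$. The companion matrix on $\mathcal W^m$,
$$
\widetilde F(v_0,\dots,v_{m-1})=\Big(\partial v_0-v_1,\ \dots,\ \partial v_{m-2}-v_{m-1},\ \partial v_{m-1}+\sum_{j<m}F_jv_j\Big),
$$
has the same nullity as $F$. Let $\Lambda$ act on each component of $\mathcal W^m$. Then $\Lambda\widetilde F-\widetilde F\Lambda=I+Z$, where $Z$ has bounded rank $r$.

For an integer $L\ge1$, let $V$ consist of the vectors $v\in\ker\widetilde F$ with $Z\Lambda^iv=0$ for $0\le i<L$. By induction, $\widetilde F\Lambda^jv=-j\Lambda^{j-1}v$ for $v\in V$ and $1\le j\le L$.

Suppose that $\sum_{j<L}\Lambda^jv_j=0$ with $v_j\in V$. If $j$ is the largest index with $v_j\ne0$, applying $\widetilde F^j$ gives $j!\,v_j=0$, a contradiction. Therefore $L\dim V\le m\nu$, and
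$$
\dim\ker F\le m\nu/L+rL .
$$
Take $L=\lceil\sqrt n\rceil$. ∎

**Theorem 3.5.** *Let $\sigma=0$ and fix $d\ge4$. There are Poisson splitting preconditioners of depth $d$, with size independent of $n$, such that*
$$
\operatorname{def}(Q)\le\frac{4(n-1)}{d-2}+O(\sqrt n).
$$
*If $d\ge6$, there are symmetric positive definite ones with $\operatorname{def}(Q)\le 8(n-1)/(d-3)+O(\sqrt n)$. The size and the implied constants depend only on $d$.*

*Proof.* Fix $m\ge2$. We first construct $X\in\mathcal O_{m-2}$ with
$$
\operatorname{rank}(I-KX)\le\nu/m+O(\sqrt n). \tag{3.3}
$$

*Step 1: a small subspace that generates almost everything.* Let $v_1,\dots,v_\nu$ be an orthonormal eigenbasis of $\Lambda$. Choose a maximal index set $\mathcal I$ such that the vectors $\partial^{\,l}v_i$, with $i\in\mathcal I$ and $0\le l<m$, are linearly independent. Let $V_j$ be the span of those with $l<j$. Then $\dim V_1\le\nu/m$.

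By maximality, for every $i$ there is a monic polynomial $p_i$ of degree less than $m$ with $p_i(\partial)v_i\in V_m$. Define $F_0v_i=p_i(\partial)v_i$. Let $P_j$ be the orthogonal projector onto the span of the $v_i$ with $\deg p_i=j$. Matrices that are diagonal in this basis commute with $\Lambda$, so $F_0P_j$ equals $\partial^{\,j}P_j$ plus terms $\partial^{\,l}D$ with $l<j$ and $\operatorname{ad}D=0$. Consequently,
$$
F=\sum_{j<m}F_0P_j\,\partial^{\,m-j}P_j
\qquad\text{satisfies}\qquad
\operatorname{ad}^mF\equiv m!\sum_{j<m}P_j=m!\,I .
$$
The range of $F$ lies in $V_m$. By Lemma 3.4, $V_m$ has codimension $O(\sqrt n)$.

*Step 2: elimination.* Let $\Pi_j$ be the orthogonal projector onto $V_j$. The matrix $\Pi_1$ commutes with $\Lambda$, and
$$
\Lambda\partial^{\,l}\Pi_1\equiv\partial^{\,l}\Pi_1\Lambda+l\,\partial^{\,l-1}\Pi_1 .
$$
So $\Pi_j\in\mathcal O_0$ by Lemma 2.3. For $1\le j<m$ put $Y_j=(\Pi_{j+1}-\Pi_j)\partial\,\Pi_j$. Then $\operatorname{ad}Y_j\equiv(\Pi_{j+1}-\Pi_j)\Pi_j=0$, and hence $Y_j^+\in\mathcal O_0$.

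Since $V_{j+1}=V_j+\partial V_j$, we have $Y_jY_j^+=\Pi_{j+1}-\Pi_j$. The range of $Y_j^+$ lies in $V_j$. It follows that $I-\partial Y_j^+$ maps $V_{j+1}$ into $V_j$. Therefore
$$
(I-\partial Y_1^+)\cdots(I-\partial Y_{m-1}^+)=I-\partial X_0,\qquad X_0\in\mathcal O_{m-2},
$$
maps $V_m$ into $V_1$. Put $X=X_0E^{-1}$. Then $I-KX=E(I-\partial X_0)E^{-1}$, which proves (3.3).

*Step 3: realization by Poisson solves.* On each block of $X$, the operation $\operatorname{ad}$ acts as $\pm\operatorname{ad}_-$ for parallel walls and as $\pm\operatorname{ad}_+$ for perpendicular walls. By Lemma 2.1 with $l=m-1$, the matrix $G^TUXU^TG$ is a Poisson splitting of bounded size and depth $m$. So $Q=I+\Gamma X\Gamma^T$ has depth $m+2$. By (2.4), $\operatorname{def}(Q)\le\operatorname{rank}(I-KX)$. Take $m=d-2$.

For the positive definite version, put $Z=I-KX\in\mathcal O_{m-1}$ and
$$
X'=K^{-1}+Z^T(2I-K^{-1})Z=X+X^T-X^TKX+2Z^TZ .
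$$
The first expression and $K\ge\frac12I$ show that $X'\ge K^{-1}$. The second shows that $X'\in\mathcal O_{2m-2}$. Thus $Q=I+\Gamma X'\Gamma^T\ge S^{-1}$ has depth $2m+2$ and defect at most $\operatorname{rank}Z$. Take $m=\lfloor(d-2)/2\rfloor$. ∎

### 3.2. Outlying eigenvalues for the stationary Stokes problem

The defect also counts eigenvalues that are extremely close to 1. We now disregard these, and we keep $\sigma=0$.

By (2.1) and (2.3), $\beta^2H\le K\le H$. Changing the sign of the vertical components preserves $H$ and turns $K$ into $2K_0-K$. Hence $\beta^2H\le K_0\le H$. For $\widehat K=K_0^{-1/2}KK_0^{-1/2}$ we obtain $\widehat K\ge\beta^2I$, and by the same sign change $2I-\widehat K\ge\beta^2I$. That is,
$$
\|\widehat K-I\|\le1-\beta^2. \tag{3.4}
$$
The off-diagonal blocks of $\widehat K$ have the entries $\widehat N_{ij}=N_{ij}/(d_id_j')^{1/2}$.

Put $\widehat X=K_0^{1/2}X_QK_0^{1/2}$ and $\Theta=S^{-1/2}\Psi K_0^{1/2}$. Then (2.5) becomes
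$$
\widehat K^{-1}-\widehat X=\Theta^T\big(I-S^{1/2}QS^{1/2}\big)\Theta,\qquad\|\Theta\|\le1/\beta. \tag{3.5}
$$
The norm bound follows from $\Psi^T\Psi=H^{-1}(H-K)H^{-1}\le H^{-1}\le K_0^{-1}$.

Consider the symmetry class in which $i$ and $j$ are odd. Let $P_\ell$ be the orthogonal projector onto its horizontal basis vectors with $\ell\le i<2\ell$. We show that a splitting makes a definite error in each of these frequency ranges.

**Lemma 3.6.** *For each $k$ there are $\eta>0$ and $\ell_0\ge2$ such that every splitting preconditioner of size $k$ satisfies*
$$
\|P_\ell(\widehat K^{-1}-\widehat X)P_\ell\|\ge\eta\qquad\text{for }\ell_0\le\ell\le n/\ell_0 .
$$

*Proof.* Otherwise there is a sequence along which $\ell\to\infty$, $n/\ell\to\infty$ and the norm tends to zero.

*Step 1: the scaling limit.* We have
$$
4i^2/n^2\le t_i\le\pi^2i^2/n^2,\qquad g_i\le2\pi i\,n^{-3/2},
$$
and $g_i\ge4i\,n^{-3/2}$ for $i\le n/2$. These bounds give $d_i\ge cn/i$. For $i\le n/4$, keep only the terms $i\le j\le2i$ in the sum defining $d_i$; otherwise use $d_i\ge\frac12$. Hence
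$$
0<\widehat N_{ij}\le C\,(ij)^{3/2}/(i^2+j^2)^2. \tag{3.6}
$$
If $i\to\infty$ and $i/n\to0$, dominated convergence of Riemann sums gives
$$
d_i\sim\frac{4n}{\pi^2}\cdot\frac12\int_0^\infty\frac{y^2\,dy}{(i^2+y^2)^2}=\frac n{2\pi i}.
$$

Identify the basis vector with odd index $i$ with the normalized indicator function of $((i-1)/\ell,(i+1)/\ell)$ in $L^2(0,\infty)$. Then $\widehat N$ becomes an integral operator with the piecewise constant kernel $\frac\ell2\widehat N_{ij}$. This kernel converges pointwise to
$$
b(x,y)=\frac4\pi\,\frac{(xy)^{3/2}}{(x^2+y^2)^2}.
$$
By (3.6) and dominated convergence, the operators converge on bounded functions with compact support in $(0,\infty)$. By (3.4), they converge strongly.

The horizontal block of $\widehat K^{-1}$ is $(I-\widehat N^2)^{-1}$. By (3.4) and the Neumann series, it converges strongly to $(I-b^2)^{-1}$.

In the variable $u=\log x$, the operator $b$ is unitarily equivalent to convolution with $\pi^{-1}\operatorname{sech}^2u$. The Fourier transform of this function is $s/\sinh(\pi s/2)$, which is at most $2/\pi$. Thus $(I-b^2)^{-1}-I$ has the kernel
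$$
\psi(x,y)=(xy)^{-1/2}\kappa\big(\log(x/y)\big),\qquad
\widehat\kappa(s)=\frac{s^2}{\sinh^2(\pi s/2)-s^2}.
$$
The function $\widehat\kappa$ is analytic and exponentially decaying in a strip about the real axis. So $\kappa$ is real analytic and decays exponentially.

*Step 2: the limit would have finite rank.* By Lemma 3.1, $\operatorname{rank}q(\operatorname{ad})\widehat X\le r$ for some fixed $r$, and $q(0)=0$. On the range of $P_\ell$, the matrices $(n/\pi\ell)^2\Lambda$ are uniformly bounded. They converge strongly to multiplication by $x^2$ on $L^2(1,2)$.

Rescale the variable of $q$ accordingly, and normalize its largest coefficient to have modulus one. A subsequence converges to a polynomial $q_\infty\ne0$ with $q_\infty(0)=0$. Rank cannot increase in a strong limit. Hence the kernel $q_\infty(x^2-y^2)\psi(x,y)$ has rank at most $r$ on $(1,2)^2$.

All minors of order $r+1$ of this kernel therefore vanish. By analyticity they vanish for all positive arguments. Replace $(x,y)$ by $(\lambda x,\lambda y)$, normalize, and let $\lambda\to\infty$. By homogeneity of $\psi$, the same holds for $(x^2-y^2)^m\psi(x,y)$, where $m=\deg q_\infty$.

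Since $x^2-y^2=2xy\sinh\log(x/y)$, the translates of $\phi(u)=\sinh^m(u)\,\kappa(u)$ span a space of finite dimension. Therefore $\phi$ solves a linear differential equation with constant coefficients. It is a finite sum of polynomials times exponentials $e^{\lambda_ju}$.

*Step 3: the contradiction.* On $u\ge1$ and on $u\le-1$, expand $\kappa=\phi/\sinh^m$ in powers of $e^{-2|u|}$ and integrate term by term. This continues the Fourier integrals over these half-lines meromorphically to $\mathbb C$. Their poles lie on the finitely many vertical lines $\operatorname{Re}s=\operatorname{Im}\lambda_j$. The integral over $[-1,1]$ is entire. So all poles of $\widehat\kappa$ lie on these lines.

However, each nonzero root of $\sinh(\pi s/2)-s$ is a pole of $\widehat\kappa$. This entire function has order one and grows exponentially in both real directions. By Hadamard's theorem it has infinitely many roots. Only finitely many lie in any vertical strip, because $\sinh$ is bounded there. This is a contradiction. ∎

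**Theorem 3.7.** *Let $\sigma=0$. For each $k$ there are $\delta>0$ and $C$ with the following property. For every splitting preconditioner of size $k$, with arbitrary nonnegative shifts, the singular values $s_j$ of $I-S^{1/2}QS^{1/2}$ satisfy*
$$
\sum_j\max(s_j-\delta,0)\ge\delta\,(\log_2n-C).
$$
*In particular, suppose that $Q$ is symmetric and that all eigenvalues of $QS$ lie in $[1-L,1+L]$. Then at least $\delta(\log_2n-C)/L$ of them lie outside $[1-\delta,1+\delta]$.*

*Proof.* Put $\delta=\beta^2\eta/2$. Write $I-S^{1/2}QS^{1/2}=E_1+E_2$, where $\|E_2\|\le\delta$ and the trace norm $\|E_1\|_*$ equals the sum in the statement.

By (3.5) and Lemma 3.6, $\|P_\ell\Theta^TE_1\Theta P_\ell\|\ge\eta/2$ for every power of two $\ell$ in $[\ell_0,n/\ell_0]$. There are at least $\log_2n-C$ of these, and their projectors are mutually orthogonal. Passing to diagonal blocks does not increase the trace norm, so
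$$
\beta^{-2}\|E_1\|_*\ge\tfrac\eta2(\log_2n-C).
$$
For symmetric $Q$, the $s_j$ are the distances of the eigenvalues of $QS$ from 1. ∎

**Remark 2.** With $s=i\lambda$, the poles in Step 3 solve $\sin(\pi\lambda/2)=\pm\lambda$. These are the exponents of Moffatt's eddies in a right angle [13]. The Mellin analysis of the continuous Schur complement at a corner is known [6]. Cai observed that a single projection step does not resolve the corner vortices of the driven cavity [4, Section 2.2]. Lemma 3.6 uses the same exponents to limit every splitting of bounded size.

The order $\log n$ is attained by Bjørstad's diagonal scaling [2]. The estimate below is the standard ADI argument for Cauchy-type matrices [1, 17], included for completeness.

**Theorem 3.8.** *Let $\sigma=0$. The matrix $Q_*=I+\Gamma K_0^{-1}\Gamma^T$ is a symmetric positive definite Poisson splitting of bounded size and depth 2. The eigenvalues of $Q_*S$ lie in $[\beta^2,2-\beta^2]$. For $0<\delta<1$, at most $C\log n\,\log(2/\delta)$ of them lie outside $[1-\delta,1+\delta]$, where $C$ is an absolute constant.*

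*Proof.* The nonzero blocks of $K_0^{-1}$ connect parallel walls and are functions of $T$. This gives the first claim. Put $Y=S^{1/2}\Gamma K^{-1/2}$. By (2.4), $YY^T=I-S\le I$ and
$$
S^{1/2}Q_*S^{1/2}-I=Y\big(K^{1/2}K_0^{-1}K^{1/2}-I\big)Y^T .
$$
The middle factor is symmetric and similar to $\widehat K-I$. So the singular values of the left side are bounded by those of $\widehat K-I$, and (3.4) gives the second claim.

For an integer $m\ge1$ put
$$
\varphi(t)=\prod_{l=0}^{\lceil\log_2n\rceil}\Big(\frac{t-4^{1-l}}{t+4^{1-l}}\Big)^m,\qquad L=m(\lceil\log_2n\rceil+1).
$$
Each $t_i\in[4/n^2,4]$ is within a factor of two of some $4^{1-l}$. Hence $|\varphi(t_i)|\le3^{-m}$.

Since $\varphi(-t)\varphi(t)=1$, the numerator of $1-\varphi(t)\varphi(t')$ is divisible by $t+t'$. The quotient has degree less than $L$ in each variable. Therefore the matrix with entries $(1-\varphi(t_i)\varphi(t_j))^2\widehat N_{ij}$ has rank less than $2L$. It differs from $\widehat N$ by at most $3\cdot9^{-m}$ in norm.

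The matrix $\widehat K-I$ consists of eight such blocks, so at most $16L$ of its singular values exceed $3\cdot9^{-m}$. Take $m=\lceil\log_9(3/\delta)\rceil$. ∎

### 3.3. Analysis of the unsteady models

For $\sigma>0$, the matrix $K$ behaves like a difference operator rather than a derivative. The lower bound survives this change.

**Theorem 3.9.** *For each $k$ there are $c>0$ and $C$ such that, for all $n$ and all $\sigma\ge0$, every splitting preconditioner of size $k$, with arbitrary nonnegative shifts, satisfies*
$$
\operatorname{def}(Q)\ge cn-C .
$$

*Proof.* Let $q$ be given by Lemma 3.1. The proof of Theorem 3.3 has two ingredients: a monic polynomial $f$ of bounded degree with $f(\operatorname{ad})(I-KX_Q)\equiv0$, and Lemma 3.2 for this $q$. From these it shows that $\nu-\deg f\cdot\operatorname{def}(Q)$ is bounded above. For $\sigma=0$, we can take $f=q^2$ by (3.2).

Let $\sigma>0$ and put $s=\sigma/2$. Since $N=(N_0-N_\sigma)/\sigma$, we have $K=K_0+K_++K_-$, where in each symmetry class
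$$
K_+=\frac1\sigma\begin{bmatrix}0&N_0\\-N_\sigma^T&0\end{bmatrix},\qquad K_-=K_+^T .
$$
Both matrices have bounded nullity. The operation $\operatorname{ad}$ multiplies the entries of the upper block by $t_i+t_j+s$, and those of the lower block by $-(t_i+t_j+s)$. Hence $\operatorname{ad}K_\pm\equiv\pm sK_\pm$. For every polynomial $f$ of bounded degree,
$$
f(\operatorname{ad})(KY)\equiv K_0f(\operatorname{ad})Y+K_+f(\operatorname{ad}+s)Y+K_-f(\operatorname{ad}-s)Y. \tag{3.7}
$$
So $f(z)=q(z)q(z+s)q(z-s)$ provides the first ingredient.

It remains to prove Lemma 3.2 for $\sigma>0$ and polynomials with real roots. Suppose that $KY\in\mathcal O_0$ and $q(\operatorname{ad})Y\equiv0$. Let $\lambda$ be the largest root of $q$, and assume first that $\lambda\ge0$. Write $q=(z-\lambda)q_1$, and apply (3.7) with
$$
f(z)=z\,q(z)\,q(z+s)\,q_1(z-s).
$$
The left side and the terms with $K_0$ and $K_-$ have bounded rank. Modulo $q$, the polynomial $f(z+s)$ equals
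$$
(\lambda+s)\,q(\lambda+s)\,q(\lambda+2s)\,q_1(z),
$$
and the scalar factor is nonzero. Thus $K_+q_1(\operatorname{ad})Y\equiv0$, and so $q_1(\operatorname{ad})Y\equiv0$.

If all roots are negative, use the smallest root, replace $s$ by $-s$, and exchange $K_+$ and $K_-$. In either case one root is removed. After boundedly many steps we obtain $Y\equiv0$. ∎

## 4. Concluding remarks

For the steady problem, additional Poisson solves can reduce Cai's count $4(n-1)$ by any constant factor. For splittings of bounded size they cannot reduce it to $o(n)$, and the optimal trade-off with the depth is of order $n/d$. For bounded symmetric preconditioning, the optimal number of eigenvalues at a small fixed distance from 1 is of order $\log n$.

The corners are responsible for both bounds. In the channel of [4], which is periodic in one direction, the influence matrix has circulant blocks. Its inverse then consists of sweeps, and the influence matrix method [12] is an exact splitting.

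The theorems concern splittings and are not lower bounds on arithmetic work. They do not cover general dense boundary matrices, general variable weights, or multilevel methods with a growing number of levels. Theorem 3.5 is an existence result in exact arithmetic and does not bound the norm of $Q$. The number $\delta$ in Theorem 3.7 comes from a compactness argument, and its dependence on the size remains open. So does the factor of two between Theorem 3.3 and the positive definite construction.
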